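# Minimax Multiclass Classification for Exponential Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classification of Hawkes paths observed on $[0,T]$ into $K$ classes, from $n$ labelled paths. The triggering kernels are exponential, with branching ratios bounded away from one and decay rates bounded above. The baseline lies in a compact subinterval of $(0,\infty)$. When the classes share an unknown baseline, as in the model of Denis, Dion-Blanc and Sansonnet, we prove that the minimax excess risk is of order
$$1\wedge\sqrt{\frac{\min(K,T)+\log\log(16T)}{n}},$$
uniformly over $n\ge2$, $K\ge2$ and $T\ge1$. Thus the cost of additional classes stops growing at $K\asymp T$, and no procedure is consistent uniformly in the horizon, even for two classes. The iterated logarithm disappears if the baseline is known. If each class has its own unknown baseline and $K\le2\sqrt T$, the sum in the numerator becomes a product. The proofs rest on an explicit Hilbert distance whose square is equivalent to both the Bhattacharyya and the Kullback–Leibler divergences on the whole parameter set.

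## 1 Introduction

A classifier of event sequences is trained on $n$ recordings of length $T$ and must choose among $K$ labels. A basic question is how these three numbers affect the best achievable error. We answer it, up to constants, for mixtures of uniformly subcritical Hawkes processes with exponential kernels.

In a Hawkes process (Hawkes, 1971), events arrive at a baseline rate and each event triggers further ones. Risk bounds for estimating such a process from one long path are given, for instance, by Reynaud-Bouret & Schbath (2010) and Donnet et al. (2020).

The classification problem considered here was introduced by Denis et al. (2021). Their classes have different kernels but the same baseline. Under a covering assumption of dimension $d$, they bound the excess risk of an empirical risk minimizer by $C(d\log n/n)^{1/4}$, and by $C(d\log n/n)^{1/2}$ after sample splitting. Their algorithm uses exponential kernels. Denis et al. (2024) extend the second bound to sparse multivariate processes, with a constant depending on $T$, $K$ and the smallest class weight. We know of no published minimax lower bound for this problem.

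Among related models, Pawlak et al. (2023) prove consistency for point processes with deterministic intensities. Rates for two classes of continuous paths are studied by Gadat et al. (2020), Ella-Mintsa (2026) and Meng & Reiß (2026). Abramovich et al. (2021) determine the effect of the number of classes in sparse logistic regression.

Put $\ell_T=\log\log(16T)\ge1$. Under Assumption 2.1 below, we show that the minimax excess risk is of order $1\wedge\sqrt{\mathsf D/n}$, where $\mathsf D$ is as follows.

| Baseline | $\mathsf D$ | Range |
|---|---|---|
| common and known | $K\wedge T$ | all $K\ge2$ |
| common and unknown | $(K\wedge T)+\ell_T$ | all $K\ge2$ |
| class-specific and unknown | $K\ell_T$ | $2\le K\le2\sqrt T$ |

A count of parameters would suggest $\mathsf D\asymp K$ in every row. The second row is the model of Denis et al. (2021), and it shows how far their bounds can be improved for exponential kernels.

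Section 2 defines the three problems. Section 3 describes the geometry of the family of laws. Section 4 gives the classifiers and the matching bounds, and Section 5 lists what remains open. The proofs follow the references.

## 2 General framework

The model is set out in Section 2.1 and the minimax risks in Section 2.2.

### 2.1 Statistical setting

**Conditional intensity** For $\theta=(\mu,\alpha,\beta)$, let $P_\theta$ be the law on $[0,T]$ of the point process $N$ with empty past, jump times $T_i$ and intensity
$$\lambda_\theta(t)=\mu+\sum_{T_i<t}h(t-T_i),\qquad h(t)=\alpha\beta e^{-\beta t}.$$
Its density with respect to the law of the unit Poisson process is
$$f_\theta=\exp\Big(T-\int_0^T\lambda_\theta(t)\,dt\Big)\prod_i\lambda_\theta(T_i).$$
Integrals of densities are always taken against this Poisson law.

**Assumption 2.1.** *We have $T\ge1$, and all parameters belong to*
$$\Theta=[\mu_-,\mu_+]\times[0,\alpha_+]\times(0,\beta_+],$$
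*where $0<\mu_-<\mu_+$, $0<\alpha_+<1$ and $\beta_+>0$ are fixed.*

This assumption is in force throughout. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\mu_-,\mu_+,\alpha_+,\beta_+$.

**Objective** A label $Y\in\{1,\dots,K\}$ has unknown distribution $\mathbf p$. Given $Y=k$, the path has law $P_{\theta_k^*}$. From $n$ independent labelled paths, one builds a classifier $\widehat g$ that predicts the label of a new path.

### 2.2 Bayes rule and minimax risks

The Bayes rule maximizes $p_kf_{\theta_k^*}$ over $k$. The misclassification probability of a classifier $g$ exceeds that of the Bayes rule by
$$\mathcal E(g)=\int\Big(\max_kp_kf_{\theta_k^*}-p_gf_{\theta_g^*}\Big).\tag{1}$$

We consider $\inf_{\widehat g}\sup_{\mathbf p,\boldsymbol\theta^*}\mathbb E[\mathcal E(\widehat g)]$, where $\mathbf p$ ranges over all probability vectors. This quantity is denoted by

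- $\mathcal E_{\rm known}$ when all baselines equal a given $\mu\in[\mu_-,\mu_+]$;
- $\mathcal E_{\rm common}$ when $\boldsymbol\theta^*$ ranges over the set $\Theta_{\rm com}\subset\Theta^K$ of tuples with equal baselines;
- $\mathcal E_{\rm free}$ when $\boldsymbol\theta^*$ ranges over $\Theta^K$.

Clearly $\mathcal E_{\rm known}\le\mathcal E_{\rm common}\le\mathcal E_{\rm free}$.

## 3 Geometry of the model

The decay rate is not identifiable at $\alpha=0$, and the memory length $1/\beta$ may exceed $T$. The Euclidean distance on $\Theta$ is therefore unsuitable. Section 3.1 defines a substitute and Section 3.2 states its properties.

### 3.1 Definitions

Let $\tau=1/T$ and $e_\beta(t)=e^{-\beta t}$. For a function $u$ on $\mathbb R_+$, put
$$\|u\|^2=\int_0^\infty u(t)^2e^{-2\tau t}dt,\qquad\|u\|_*^2=\|u\|^2+T\|u'\|^2.$$
To $\theta$ we attach the numbers $y=1/\mu$, $x=\alpha/\mu$, $b=\beta+\tau$ and the function
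$$\Psi_\theta(t)=\frac1\mu\Big(1-\int_0^th\Big)=y-x\big(1-e_\beta(t)\big).$$
Quantities attached to a second parameter $\tilde\theta$ carry a tilde. Our pseudo-distance is
$$\rho(\theta,\tilde\theta)=\|\Psi_\theta-\Psi_{\tilde\theta}\|_*.$$

For $y\in\mathbb R$, let $\mathcal S_y=\{y-x(1-e_\beta):x\in\mathbb R,\ 0<\beta\le\beta_+\}$. Finally, $w(\beta)=\|e_\beta\|_*$ satisfies
$$w(\beta)^2=\frac{1+T\beta^2}{2b}\asymp Tb+\frac1b,\qquad1\lesssim w(\beta)\lesssim\sqrt T.\tag{2}$$

### 3.2 Properties

Let $B(\theta,\tilde\theta)=-\log\int\sqrt{f_\theta f_{\tilde\theta}}$ be the Bhattacharyya divergence.

**Proposition 3.1.** *For all $\theta,\tilde\theta\in\Theta$,*
$$c\,\rho(\theta,\tilde\theta)^2\le2B(\theta,\tilde\theta)\le\mathrm{KL}(P_\theta,P_{\tilde\theta})\le C\rho(\theta,\tilde\theta)^2.$$
*In particular, $\int(\sqrt{f_\theta}-\sqrt{f_{\tilde\theta}})^2\lesssim\rho^2$ and $\int|f_\theta-f_{\tilde\theta}|\lesssim\rho$.*

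Kullback–Leibler upper bounds for compactly supported kernels appear in Reynaud-Bouret & Schbath (2010). The main point here is the lower bound, which has no remainder term and is uniform in $T$ and in the memory length. Like the tests of Donnet et al. (2020), its proof goes through the absolute difference of the intensities.

The next result says that the model is planar once the baseline is fixed, and describes how the baseline can move.

**Proposition 3.2.** *(i) For each $y$ there is a map $\iota:\mathcal S_y\to\mathbb R^2$ such that $\|\Psi-\tilde\Psi\|_*\asymp|\iota(\Psi)-\iota(\tilde\Psi)|$ on $\mathcal S_y$.*

*(ii) If $\mu=\tilde\mu$, $\alpha,\tilde\alpha\ge\alpha_+/2$ and $\beta,\tilde\beta\ge\beta_+/2$, then $\rho(\theta,\tilde\theta)\asymp\sqrt T(|\alpha-\tilde\alpha|+|\beta-\tilde\beta|)$.*

*(iii) For all $\theta,\tilde\theta\in\Theta$,*
$$w(\beta)\min\{|y-\tilde y|,\ |y-(\tilde y-\tilde x)|\}\lesssim\rho(\theta,\tilde\theta).$$

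By (iii), if $\theta$ is close to $\tilde\theta$, then $\mu$ is close either to the baseline $\tilde\mu$ or to the stationary rate $\tilde\mu/(1-\tilde\alpha)$.

The last property limits the number of laws that one path can tell apart.

**Proposition 3.3.** *For each $\mu\in[\mu_-,\mu_+]$, the envelope $F_\mu=\sup_{\alpha,\beta}f_{(\mu,\alpha,\beta)}$ satisfies $\int F_\mu\lesssim T$.*

This integral is the normalizing constant of Shtarkov (1987). The order $T$ is the usual one for regular two-parameter families (Rissanen, 1996). The proposition shows that it survives the degeneracies of $\Theta$.

## 4 Classification procedure

Section 4.1 constructs the classifiers. Their optimality is stated in Section 4.2 and interpreted in Section 4.3.

### 4.1 Estimation strategy

Let $n_k$ be the number of paths with label $k$, and let $\widehat p_k=n_k/n$. All our classifiers have the plug-in form
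$$\widehat g\in\operatorname*{argmax}_k\ \widehat p_kf_{\widehat\theta_k}.$$
Following the discretization idea of Le Cam (1973) and Birgé (1983), we maximize the likelihood over an *$r$-net*, that is, a maximal set with pairwise distances larger than $r$. Given the labels, the nets below are deterministic and finite.

**Joint estimator** Maximize the likelihood of all the paths over an $r$-net of $\Theta_{\rm com}$, where
$$r^2=K+\ell_T,\qquad d(\boldsymbol\theta,\tilde{\boldsymbol\theta})^2=\sum_kn_k\rho(\theta_k,\tilde\theta_k)^2.$$

**Classwise estimator** Given $\bar\mu\in[\mu_-,\mu_+]$, maximize the likelihood of the paths of class $k$ over a $1$-net of $\{\theta\in\Theta:\mu=\bar\mu\}$ for the distance $d=\sqrt{n_k}\,\rho$.

**Proposition 4.1.** *Let $\boldsymbol\theta^*\in\Theta_{\rm com}$ have baseline $\mu^*$, with $K\ge1$, and write $\rho_k=\rho(\widehat\theta_k,\theta_k^*)$. Conditionally on the labels:*

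*(i) the joint estimator satisfies $\mathbb E\sum_kn_k\rho_k^2\lesssim K+\ell_T$;*

*(ii) the classwise estimator satisfies $\mathbb E[n_k\rho_k^2]\lesssim1+n_kT(\bar\mu-\mu^*)^2$.*

**Resulting classifier** The choice of estimator depends on the problem.

- For a known baseline, use the classwise estimator with $\bar\mu=\mu^*$.
- For a common unknown baseline and $K\le T$, use the joint estimator.
- For a common unknown baseline and $K>T$, split the sample in two. On the first half, compute the frequency of paths with no event in $[0,1]$, project it on $[e^{-\mu_+},e^{-\mu_-}]$, and call the result $e^{-\bar\mu}$. Compute $\widehat{\mathbf p}$ and the classwise estimator on the second half.
- For class-specific baselines, apply the joint estimator with $K=1$ to each observed class.

### 4.2 Rates of convergence

**Theorem 4.2.** *Grant Assumption 2.1. For all $n,K\ge2$, the classifiers above achieve*
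$$\mathcal E_{\rm known}\lesssim\sqrt{\frac{K\wedge T}n},\qquad\mathcal E_{\rm common}\lesssim\sqrt{\frac{(K\wedge T)+\ell_T}n},\qquad\mathcal E_{\rm free}\lesssim\sqrt{\frac{K\ell_T}n}.$$

**Theorem 4.3.** *Grant Assumption 2.1. For all $n,K\ge2$,*
$$\mathcal E_{\rm known}\gtrsim1\wedge\sqrt{\frac{K\wedge T}n},\qquad\mathcal E_{\rm common}\gtrsim1\wedge\sqrt{\frac{(K\wedge T)+\ell_T}n},\qquad\mathcal E_{\rm free}\gtrsim1\wedge\sqrt{\frac{(K\wedge\sqrt T)\,\ell_T}n}.$$
*Each bound still holds when all kernels are required to be nonzero and $\mathbf p$ is a suitable known vector with $\min_kp_k\ge1/(2K)$.*

Since the excess risk is at most one, the two theorems give the table of Section 1.

### 4.3 Comments

**Comparison with earlier bounds** For fixed $T$ and a common baseline, the optimal rate is $n^{-1/2}$, uniformly in $K$. Neither a factor $\log n$ nor a lower bound on the weights is needed.

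The dependence on $T$, however, cannot be removed. The map $(\alpha,\beta)\mapsto h$ is Lipschitz for the supremum norm on $\mathbb R_+$, so the covering numbers used by Denis et al. (2021) are bounded uniformly in $T$. Yet for $K=2$ and every $n$, we have $\mathcal E_{\rm common}\ge c$ as soon as $\ell_T\ge n$. The constant in their Theorem 4.3, which is called numerical there, must therefore be unbounded in $T$, whatever procedure is used.

**The iterated logarithm** The parameters $(\nu(1-\alpha),\alpha,\beta)$ all have stationary rate $\nu$. As $\alpha\to0$, they approach the Poisson law along about $\log T$ nearly orthogonal directions, one for each time scale. A classifier can exploit only a bounded number of these directions, so it has to find the right one.

Nuisance parameters that vanish under a null hypothesis are classical in testing (Davies, 1977), as are the iterated logarithms caused by a search over scales or locations (Hartigan, 1985; Spokoiny, 1996). For tests of self-excitation, see Dachian & Kutoyants (2006) and Lotz (2024).

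**The common baseline** Moving from one direction to another requires a change of baseline. If the baseline is known, there is nothing to search for. If it is shared, one search serves all the classes. If it is class-specific, each pair of close classes needs its own search.

## 5 Discussion

For exponential kernels with a common baseline, the minimax excess risk is now known up to constants in all three variables $n$, $K$ and $T$.

Three questions remain. First, our upper bounds require $\alpha_+<1$ and $\beta_+<\infty$, although the lower bounds apply to any larger family. Second, for class-specific baselines our two bounds do not match when $K\gg\sqrt T$. Third, the net estimators are not designed for computation, and we do not know whether the square-loss minimizer of Denis et al. (2021) attains the same rates.

# Proofs

Section A contains four lemmas, which Section B uses to prove the main results. We write $dM=dN-\lambda\,dt$ for the compensated process under the law being considered. We twice use Hölder's inequality in the form
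$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}.\tag{3}$$

## A Technical results

**Lemma A.1.** *Let $\beta,\tilde\beta\in[0,\beta_+]$, $b_{\min}=b\wedge\tilde b$ and $b_{\max}=b\vee\tilde b$. Let $u=a+xe_\beta+\tilde xe_{\tilde\beta}$ with real coefficients, and let $v\in\operatorname{span}(e_\beta,e_{\tilde\beta})$.*

*(i) $\int_0^{T/2}u^2\asymp\int_0^Tu^2\asymp\|u\|^2$.*

*(ii) $\sup_{[0,T]}|u|\lesssim\sqrt{b_{\max}}\,\|u\|$ and $\int_0^T|v|\lesssim\|v\|/\sqrt{b_{\min}}$.*

*(iii) $\sqrt{Tb_{\min}}\,|u(0)|\lesssim\|u\|_*$. If $b_{\max}\le2b_{\min}$, then $w(\beta)|u(0)|\lesssim\|u\|_*$.*

*(iv) If $b\ge2\tilde b$, then $|x|w(\beta)\le9\|u\|_*$.*

*Proof.* (i) The sequence $u_j=u(t+jT/6)$ is annihilated by a product of three operators $\mathsf S-z$, where $\mathsf S$ is the shift and $z\in(0,1]$. Solving the three first-order recursions in turn gives $|u_j|\le(1+2j^2)\max(|u_0|,|u_1|,|u_2|)$. Integrating the square over $t\in[0,T/6]$, we get
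$$\|u\|^2\le\sum_{j\ge0}e^{-j/3}(1+2j^2)^2\int_0^{T/2}u^2.$$
Also $\int_0^Tu^2\le e^2\|u\|^2$.

(ii) For distinct $b_1,b_2,\ldots>0$, let $U_k$ be the function with Laplace transform
$$\frac{\sqrt{2b_k}}{s+b_k}\prod_{j<k}\frac{s-b_j}{s+b_j}.$$
These functions orthonormalize the $e^{-b_kt}$ in $L^2(\mathbb R_+)$ (Kautz, 1954). Indeed, the transform vanishes at $b_j$ for $j<k$, and the product has modulus one on the imaginary axis.

Since $U_k(0)=\sqrt{2b_k}$, every $U$ in the span satisfies $U(0)^2\le2(\sum_kb_k)\int U^2$. The span is invariant under left shifts, so the same bound holds for $U(t)^2$. Moreover, each factor in the product is the transform of a measure of total variation 3, so $\int|U_k|\le3^{k-1}\sqrt{2/b_k}$.

Apply the first bound to $ue_\tau$, whose exponents are $\tau,\tilde b,b$. Apply the second to $ve_\tau$, whose exponents are $\tilde b,b$. Repeated exponents are listed once.

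(iii) By (ii) applied to $u'$,
$$|u(0)|\le\frac1T\int_0^T|u|+\int_0^T|u'|\lesssim T^{-1/2}\|u\|+b_{\min}^{-1/2}\|u'\|.$$
This proves the first claim. The second follows from the first, (ii) and (2).

(iv) List the exponent $b$ last. Then $e^{-bt}$ occurs only in the last basis function, with coefficient $\sqrt{2b}\prod_j\frac{b+b_j}{b-b_j}\le9\sqrt{2b}$. Hence $|x|\,\|e_\beta\|\le9\|u\|$. The same argument applies to $u'$. □

In the next two lemmas, $N$ is a Hawkes process with empty past, baseline $\mu\in[\mu_-,\mu_+]$ and any bounded kernel $h\ge0$ with $\int_0^\infty h\le\alpha_+$. Its mean intensity lies in $[\mu_-,\mu_+/(1-\alpha_+)]$.

**Lemma A.2.** *Let $X(t)=a+\int_{[0,t)}v(t-s)\,dN_s$ with $v$ bounded. Let $H$ and $V$ be the primitives of $h$ and $v$ that vanish at $0$. Then*
$$\int_0^T(\mathbb EX(t))^2dt\asymp\int_0^T\big(a(1-H)+\mu V\big)^2,\qquad\operatorname{Var}X(t)\asymp\int_0^tv^2.$$

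*Proof.* Let $\mathsf R$ be the inverse of the operator $u\mapsto u-h*u$. On every $L^2[0,t]$, Young's inequality bounds the norms of $\mathsf R$ and $\mathsf R^{-1}$ by $(1-\alpha_+)^{-1}$ and $2$. The equation for the intensity gives $\mathbb E\lambda=\mu\mathsf R1$ and $\lambda-\mathbb E\lambda=(\mathsf Rh)*dM$. Consequently,
$$\mathbb EX=\mathsf R\big(a(1-H)+\mu V\big),\qquad X-\mathbb EX=(\mathsf Rv)*dM.$$
The martingale isometry then gives $\operatorname{Var}X(t)=\int_0^t(\mathsf Rv)(t-s)^2\,\mathbb E\lambda(s)\,ds$. □

The next lemma combines a standard Poisson concentration argument (see Wu, 2000) with the cluster representation. Reynaud-Bouret & Roy (2007) use that representation for related tail bounds.

**Lemma A.3.** *There is $\kappa>0$, depending only on $\alpha_+$, with the following property. Let $G$ be a measurable function of finite configurations in $[0,T]$. If adding a point at $s$ always changes $G$ by at most $\zeta(s)\le\kappa$, then*
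$$\log\mathbb Ee^{G-\mathbb EG}\le C\int_0^T\zeta^2.$$

*Proof.* By Hawkes & Oakes (1974), $N$ is the union of clusters $s+\mathcal C$, where the pairs $(s,\mathcal C)$ form a Poisson process of intensity $\Lambda=\mu\,ds\otimes\mathbb P(d\mathcal C)$, with $s\in[0,T]$. The size $Z$ of $\mathcal C$ is the total progeny of a Poisson branching process of mean at most $\alpha_+$. Choose $\kappa$ so that $\mathbb E[Z^2e^{\kappa Z}]\le C$.

Extend $\zeta$ by zero. Adding a cluster changes $G$ by at most $\bar\zeta=\sum_{t\in\mathcal C}\zeta(s+t)$. By Cauchy–Schwarz,
$$\int\bar\zeta^2e^{\bar\zeta}d\Lambda\le\mu\,\mathbb E[Z^2e^{\kappa Z}]\int_0^T\zeta^2.$$

Give the clusters independent uniform marks in $[0,1]$, and let $\Pi_r$ collect those with mark at most $r$. Put $G_r(\omega)=\mathbb EG(\omega+\Pi_1-\Pi_r)$, and let $\nabla$ denote the increment caused by one more cluster. Then $|\nabla G_r|\le\bar\zeta$ and $\partial_rG_r=-\int\nabla G_r\,d\Lambda$. Therefore
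$$\frac d{dr}\mathbb Ee^{G_r(\Pi_r)}=\mathbb E\Big[e^{G_r(\Pi_r)}\int\big(e^{\nabla G_r}-1-\nabla G_r\big)d\Lambda\Big]\le\mathbb Ee^{G_r(\Pi_r)}\int\bar\zeta^2e^{\bar\zeta}d\Lambda.$$
All terms are integrable because $\mathbb Ee^{\kappa N_T}<\infty$. Integrating over $r\in[0,1]$ proves the claim. □

**Lemma A.4.** *Let $\theta$ depend smoothly on two real variables. Put $I_l=\mathbb E_\theta\int_0^T(\partial_l\lambda_\theta)^2dt$ and $I_{12}=\mathbb E_\theta\int_0^T(\partial_1\partial_2\lambda_\theta)^2dt$. Then*
$$\int|\partial_1\partial_2f_\theta|\lesssim\sqrt{I_1I_2}+\sqrt{I_{12}}.$$
*The same holds when $\partial_1=\partial_2$.*

*Proof.* With $S_l=\partial_l\log f_\theta=\int_0^T(\partial_l\lambda/\lambda)\,dM$, we have
$$\frac{\partial_1\partial_2f_\theta}{f_\theta}=S_1S_2+\int_0^T\frac{\partial_1\partial_2\lambda}\lambda\,dM-\int_0^T\frac{\partial_1\lambda\,\partial_2\lambda}{\lambda^2}\,dN.$$
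Bound the mean absolute value of each term using Cauchy–Schwarz, the isometry and $\lambda\ge\mu_-$. □

## B Proofs of main results

*Proof of Proposition 3.1.* Write $u=\Psi_\theta-\Psi_{\tilde\theta}$, $v=h-\tilde h$ and $D=\lambda_\theta-\lambda_{\tilde\theta}$. Jensen's inequality gives $2B\le\mathrm{KL}$.

**Step 1: another form of the distance.** We claim that
$$\rho^2\asymp\|u\|^2+T\|v\|^2.\tag{4}$$
By symmetry, assume $\tilde\beta\le\beta$. We have $u'=-v/\mu-u(0)\tilde h$ and $\|\tilde h\|\le\tilde b^{1/2}$. It thus suffices to bound $T\tilde b\,u(0)^2$ by a multiple of each side of (4).

For the left side, this is Lemma A.1(iii). For the right side, integration gives $u=u(0)(1-\tilde H)-V/\mu$. Since $1-\tilde H\ge1-\alpha_+$, Lemma A.1(ii) yields
$$|u(0)|\lesssim\frac1T\int_0^T|u|+\int_0^T|v|\lesssim T^{-1/2}\|u\|+\tilde b^{-1/2}\|v\|.$$
This proves (4).

**Step 2: the upper bound.** Consider the Hawkes law with intensity $\lambda^\circ=q\lambda_\theta+(1-q)\lambda_{\tilde\theta}$, where $q\in[0,1]$. Its baseline $\mu^\circ$ and integrated kernel $H^\circ$ satisfy
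$$(\mu-\tilde\mu)(1-H^\circ)+\mu^\circ V=\mu(1-\tilde H)-\tilde\mu(1-H)=-\mu\tilde\mu\,u.$$
Under this law, Lemmas A.2 and A.1(i) give
$$\int_0^T(\mathbb ED)^2\asymp\|u\|^2,\qquad\operatorname{Var}D(t)\asymp\|v\|^2\quad(T/2\le t\le T),\tag{5}$$
and $\operatorname{Var}D(t)\lesssim\|v\|^2$ for all $t\le T$. Taking $q=1$, we obtain
$$\mathrm{KL}=\mathbb E_\theta\int_0^T\Big(\lambda_\theta\log\frac{\lambda_\theta}{\lambda_{\tilde\theta}}-D\Big)\le\mathbb E_\theta\int_0^T\frac{D^2}{\lambda_{\tilde\theta}}\lesssim\rho^2.$$

**Step 3: first absolute moments.** From now on $q=1/2$. Let $\delta(t)=\mathbb E|D(t)|$. This function is bounded by a constant, since $|D|\le2\lambda^\circ$.

Suppose $v\ne0$. By Lemma A.1(ii), $\sup_{[0,T]}|v|\lesssim\|v\|$. Lemma A.3 therefore applies to $\pm cD(t)/\|v\|$ and gives $\mathbb E(D(t)-\mathbb ED(t))^4\lesssim\|v\|^4$. By (3) and (5),
$$2\delta(t)\ge\mathbb E|D(t)-\mathbb ED(t)|\gtrsim\|v\|\qquad(T/2\le t\le T).$$
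This also holds trivially when $v=0$. Since $\delta\ge|\mathbb ED|$ as well, (4) and (5) imply
$$\int_0^T\delta^2\gtrsim\rho^2.\tag{6}$$

**Step 4: the lower bound.** Put $R=\lambda_\theta\lambda_{\tilde\theta}/(\lambda^\circ)^2=1-D^2/(2\lambda^\circ)^2$. The formula for the densities gives $e^{-B}=\mathbb E\prod_i\sqrt{R(T_i)}$. The variable $\prod_iR(T_i)\exp\int_0^T(1-R)\lambda^\circ$ is the terminal value of a nonnegative local martingale started at one. Hence, by Cauchy–Schwarz,
$$e^{-2B}\le\mathbb E\exp\Big(-\int_0^T\frac{D^2}{4\lambda^\circ}\Big)\le\mathbb Ee^{-G},\qquad G=\int_0^T\big(\varepsilon\delta|D|-\varepsilon^2\delta^2\lambda^\circ\big),$$
for every $\varepsilon\in(0,1]$.

We have $\mathbb EG\ge(\varepsilon-C\varepsilon^2)\int\delta^2$. Adding a point at $s$ changes $G$ by at most
$$\zeta(s)=C\varepsilon\int_s^T\delta(t)\,(h+\tilde h)(t-s)\,dt.$$
Here $\zeta\lesssim\varepsilon$, and $\int\zeta^2\lesssim\varepsilon^2\int\delta^2$ by Young's inequality. For small $\varepsilon$, Lemma A.3 applied to $-G$ gives $2B\ge(\varepsilon-C\varepsilon^2)\int\delta^2$. Fix $\varepsilon$ small enough and use (6). □

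*Proof of Proposition 3.2.* (i) Write $\Psi=y-z\varphi_\beta$, and define $\sigma$, by
$$\varphi_\beta=\frac{b+\tau}\beta(1-e_\beta),\qquad z=\frac{x\beta}{b+\tau},\qquad\sigma=\sqrt b-\frac1{\sqrt{Tb}}.$$
Note that $|\sigma|\le C$. For the inner product of $\|\cdot\|$, direct integration gives
$$\langle\varphi_\beta-1,1\rangle=0,\qquad\langle\varphi_\beta-1,\varphi_{\tilde\beta}-1\rangle=\langle e_\beta,e_{\tilde\beta}\rangle=\frac1{b+\tilde b}.$$
It follows that
$$\|\varphi_\beta-\varphi_{\tilde\beta}\|^2=\|e_\beta-e_{\tilde\beta}\|^2=\frac{(b-\tilde b)^2}{2b\tilde b(b+\tilde b)},\qquad\|be_\beta-\tilde be_{\tilde\beta}\|^2=\frac{(b-\tilde b)^2}{2(b+\tilde b)}.$$
Since $\varphi_\beta'=be_\beta+\tau e_\beta$ and $\tau\sqrt T\le1$, we get $\|\varphi_\beta\|_*\lesssim\sqrt T$ and
$$\|\varphi_\beta-\varphi_{\tilde\beta}\|_*\asymp|b^{-1/2}-\tilde b^{-1/2}|+\sqrt T\,|b^{1/2}-\tilde b^{1/2}|=\sqrt T\,|\sigma-\tilde\sigma|.$$

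Projection on the constants gives $\|\Psi-\tilde\Psi\|\ge\sqrt{T/2}\,|z-\tilde z|$. Together with the decomposition $\tilde\Psi-\Psi=(z-\tilde z)\varphi_\beta+\tilde z(\varphi_\beta-\varphi_{\tilde\beta})$, this shows that
$$\|\Psi-\tilde\Psi\|_*\asymp\sqrt T\big(|z-\tilde z|+|\tilde z||\sigma-\tilde\sigma|\big).\tag{7}$$
As $\sigma$ is bounded, the map $\iota(\Psi)=\sqrt T(z,z\sigma)$ has the required property.

(ii) On this rectangle, $z$, $\partial_\alpha z$ and $\partial_\beta\sigma$ are of order one, and $\partial_\beta z$ is bounded. The claim follows from (7).

(iii) Write $u=\Psi_\theta-\Psi_{\tilde\theta}=a+xe_\beta-\tilde xe_{\tilde\beta}$. The two quantities in the minimum are $|u(0)|$ and $|a+x|$. There are three cases.

If $1/2\le b/\tilde b\le2$, Lemma A.1(iii) gives $w(\beta)|u(0)|\lesssim\rho$.

If $\tilde b>2b$, Lemma A.1(iv) gives $\|a+xe_\beta\|_*\lesssim\rho$. Lemma A.1(iii), used with two equal exponents, then gives $w(\beta)|a+x|\lesssim\rho$.

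If $b>2\tilde b$, Lemma A.1(iv) gives $w(\beta)|x|\lesssim\rho$. Hence $u_1=a-\tilde xe_{\tilde\beta}$ satisfies $\|u_1\|_*\lesssim\rho$. Apply Lemma A.1 to $u_1$, with exponents $\tilde\beta$ and $0$. When $\tilde b\ge2\tau$, part (iv) gives $\sqrt T|a|\lesssim\rho$, so $w(\beta)|a+x|\lesssim\rho$ by (2). When $\tilde b<2\tau$, part (ii) gives $\sqrt T|u_1(0)|\lesssim\rho$, so $w(\beta)|u(0)|=w(\beta)|u_1(0)+x|\lesssim\rho$. □

*Proof of Proposition 3.3.* For each path, $f_\theta$ extends smoothly to $\beta=0$. It equals the Poisson density of rate $\mu$ whenever $\alpha\beta=0$. Thus
$$\int F_\mu\le1+\int_0^{\alpha_+}\!\!\int_0^{\beta_+}\Big(\int|\partial_\alpha\partial_\beta f_\theta|\Big)d\beta\,d\alpha.$$
We apply Lemma A.4 in the variables $(\alpha,\beta)$. Lemma A.2 with $v=\beta e_\beta$ gives $I_1\lesssim T$. With $v(t)=(1-\beta t)e^{-\beta t}$ and $V(t)=te^{-\beta t}$, it gives $I_2,I_{12}\lesssim b^{-3}+T/b$, because $e^{-\beta t}\le e\cdot e^{-bt}$ on $[0,T]$. Therefore
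$$\int F_\mu\lesssim1+\sqrt T\int_{1/T}^{\beta_++1}\big(b^{-3/2}+\sqrt{T/b}\big)db\lesssim T.\qquad\square$$

*Proof of Proposition 4.1.* **Step 1: reduction to counting.** We use the argument of Barron & Cover (1991), localized as in Zhang (2006). Let $\mathcal N$ be either net and let $\xi^*$ be the true parameter. Let $L_\xi$ be the likelihood of the paths used, and let $B_\xi$ be the Bhattacharyya divergence between their laws under $\xi$ and $\xi^*$. Both divergences are additive over paths, so by Proposition 3.1 both are of order $d(\xi,\xi^*)^2$.

The variable $Z=\sum_{\xi\in\mathcal N}(L_\xi/L_{\xi^*})^{1/2}e^{B_\xi/2}$ has mean $\sum_\xi e^{-B_\xi/2}$. For any fixed $\bar\xi\in\mathcal N$, the maximizer $\widehat\xi$ satisfies $B_{\widehat\xi}\le2\log Z+\log(L_{\xi^*}/L_{\bar\xi})$. By Jensen's inequality,
$$\mathbb EB_{\widehat\xi}\le2\log\sum_{\xi\in\mathcal N}e^{-B_\xi/2}+C\,d(\xi^*,\mathcal N)^2.$$
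Suppose that
$$\#\{\xi\in\mathcal N:d(\xi,\xi^*)\le jr\}\le(2j)^{Cr^2}\qquad\text{for all integers }j\ge1.\tag{8}$$
As $r\ge1$, the sum over $\mathcal N$ is then at most $\big(\sum_j(2j)^Ce^{-c(j-1)^2}\big)^{r^2}$. We conclude that
$$\mathbb E\,d(\widehat\xi,\xi^*)^2\lesssim r^2+d(\xi^*,\mathcal N)^2.\tag{9}$$
It remains to prove (8), which also shows that the nets are finite, since $\rho\lesssim\sqrt T$.

**Step 2: the classwise estimator.** By Proposition 3.2(i) and a comparison of areas, a $1$-separated set of diameter at most $2j$ has at most $(Cj)^2$ points. This gives (8). Replacing $\mu^*$ by $\bar\mu$ in $\theta_k^*$ moves it by at most $C\sqrt T|\bar\mu-\mu^*|$ in the distance $\rho$. Hence $d(\xi^*,\mathcal N)\le1+C\sqrt{n_kT}\,|\bar\mu-\mu^*|$, and (9) proves (ii).

**Step 3: the joint estimator.** Let $\mathcal A=\{y^*,y^*-x_1^*,\dots,y^*-x_K^*\}$. Take $\boldsymbol\theta\in\mathcal N$ with $d(\boldsymbol\theta,\boldsymbol\theta^*)\le jr$ and inverse baseline $y$. Put $W^2=\sum_kn_kw(\beta_k)^2$. By (2) and Proposition 3.2(iii),
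$$\sqrt n\lesssim W\lesssim\sqrt{nT},\qquad W\operatorname{dist}(y,\mathcal A)\lesssim jr.$$
With $s_0=jr/\sqrt{nT}$, it follows that
$$\operatorname{dist}(y,\mathcal A)\lesssim s_0\sqrt T,\qquad W\max\{\operatorname{dist}(y,\mathcal A),s_0\}\lesssim jr.$$

Around each point of $\mathcal A$, consider the intervals of radius $2^ls_0$ for $1\le2^l\le C\sqrt T$. On each of them, place a grid of step $c'2^ls_0/j$. For a small enough constant $c'$, the smallest interval containing $y$ has a grid point $y'$ with $W|y-y'|\le r/4$. The total number of grid points is at most $Cj(K+1)\log(16T)$.

Now replace each $\Psi_{\theta_k}$ by $\Psi_{\theta_k}+(y'-y)e_{\beta_k}$, which belongs to $\mathcal S_{y'}$. In the seminorm $(\sum_kn_k\|\cdot\|_*^2)^{1/2}$, the tuple moves by $W|y-y'|\le r/4$. The net points assigned to a given $y'$ thus become an $r/2$-separated subset of $\mathcal S_{y'}^K$, of diameter at most $3jr$. By Proposition 3.2(i) and a comparison of volumes in $\mathbb R^{2K}$, there are at most $(Cj)^{2K}$ of them.

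The count in (8) is therefore at most
$$(Cj)^{2K+1}(K+1)\log(16T)\le(2j)^{C(K+\ell_T)}.$$
Since $d(\xi^*,\mathcal N)\le r$, inequality (9) proves (i). □

*Proof of Theorem 4.2.* Write $f_k=f_{\theta_k^*}$ and $\widehat f_k=f_{\widehat\theta_k}$. By (1) and the definition of $\widehat g$,
$$\mathcal E(\widehat g)\le2\int\max_k|\widehat p_k-p_k|f_k+2\int\max_k\widehat p_k|\widehat f_k-f_k|.\tag{10}$$
Bound the maxima by sums, and use $\mathbb E\sum_k(\widehat p_k-p_k)^2\le1/n$ and Proposition 3.1. This gives
$$\mathbb E\,\mathcal E(\widehat g)\lesssim\sqrt{K/n}+\Big(\frac1n\,\mathbb E\sum_kn_k\rho_k^2\Big)^{1/2}.$$
Proposition 4.1 now proves the third bound for all $K$, and the first two for $K\le T$.

Let $K>T$, with a common baseline. In every class, the probability of no event in $[0,1]$ is $e^{-\mu^*}$. Hence $\mathbb E(\bar\mu-\mu^*)^2\lesssim1/n$, which is trivially true for a known baseline too. Halving the sample only affects constants.

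All the $f_k$ and $\widehat f_k$ are bounded by $F=F_{\mu^*}+F_{\bar\mu}$, and $\int F\lesssim T$ by Proposition 3.3. By Cauchy–Schwarz, the first integral in (10) is at most
$$\int\sqrt F\Big(\sum_k(\widehat p_k-p_k)^2f_k\Big)^{1/2}\lesssim\Big(T\sum_k(\widehat p_k-p_k)^2\Big)^{1/2}.$$
The mean of the right side is at most $\sqrt{T/n}$.

In the second integral, consider first the classes with $\widehat p_k\le1/T$. Since $|\widehat f_k-f_k|\le2\sqrt F\,|\widehat f_k^{1/2}-f_k^{1/2}|$, the same argument bounds their contribution by $C(T\sum\widehat p_k^2\rho_k^2)^{1/2}$, the sum being over these classes. The other classes contribute at most $C\sum\widehat p_k\rho_k\le C(\sum\widehat p_k\rho_k^2)^{1/2}$. The second integral is thus at most
$$C\Big(\sum_k(1\wedge T\widehat p_k)\,\widehat p_k\rho_k^2\Big)^{1/2}.$$
Given $\bar\mu$ and the labels, Proposition 4.1(ii) bounds the mean of this last sum by
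$$C\sum_k(1\wedge T\widehat p_k)\Big(\frac1n+\widehat p_kT(\bar\mu-\mu^*)^2\Big)\le C\Big(\frac Tn+T(\bar\mu-\mu^*)^2\Big).$$
Therefore $\mathbb E\,\mathcal E(\widehat g)\lesssim\sqrt{T/n}$. □

All three lower bounds use one reduction, which combines the methods of Assouad and Fano. Let $\mathcal I\subset\mathbb Z^2$ have $m$ elements, with $1\le m\le K/2$. Suppose we are given parameters $\theta_i$ and $\theta_{ij}^\pm$ in $\Theta$, for $i\in\mathcal I$ and $1\le j\le J$. Put $\Delta_{ij}=f_{\theta_{ij}^+}-f_{\theta_{ij}^-}$.

Each choice of indices $(j_i)_{i\in\mathcal I}$ defines a *configuration*. Its first $2m$ classes are labelled $(i,\pm)$ and have parameters $\theta_{ij_i}^\pm$. Each class $k>2m$ is a copy of class $k-2m$. The weights are
$$p_k=\frac1{2K}+\frac1{4m}\mathbf 1_{\{k\le2m\}}.$$

**Lemma B.1.** *Given $c_1,C_1>0$, there are $L,c_2,c_3>0$ with the following property. Let $\varepsilon\in(0,1]$ and $J\ge2J_0\ge2$, and assume:*

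*(a) $\rho(\theta_i,\theta_{i'})\ge L|i-i'|$ and $\rho(\theta_{ij}^\pm,\theta_i)\le C_1\varepsilon$ for all $i,i',j$;*

*(b) $\int|\Delta_{ij}|\ge c_1\varepsilon$ for all $i,j$;*

*(c) for each $i$ and each measurable $\chi$ with $|\chi|\le1$, at most $J_0$ indices $j$ satisfy $\int\chi\Delta_{ij}\ge c_1\varepsilon/2$;*

*(d) $n\varepsilon^2\le c_2\,m\log(J/J_0)$.*

*Then every procedure has $\mathbb E\,\mathcal E(\widehat g)\ge c_3\varepsilon$ in some configuration.*

*Proof.* Predicting a copy is never better than predicting its original. We may therefore assume that $\widehat g$ takes its values among the first $2m$ classes. Let $\chi_i=1$ where $\widehat g=(i,+)$, and $\chi_i=-1$ elsewhere.

Fix a configuration and drop $j_i$ from the notation. Put $F_i=f_i^+\vee f_i^-$, and consider the disjoint sets
$$A_i=\{F_i>2F_{i'}\text{ for all }i'\ne i\}.$$
On $A_i$, the loss $\max_kf_k-f_{\widehat g}$ equals $(|\Delta_i|-\chi_i\Delta_i)/2$ if $\widehat g$ belongs to pair $i$. Otherwise it is at least $F_i/2\ge|\Delta_i|/2$. By (1),
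$$\mathcal E(\widehat g)\ge\frac1{16m}\sum_i\Big[\int\big(|\Delta_i|-\chi_i\Delta_i\big)-2\int_{A_i^c}|\Delta_i|\Big].\tag{11}$$

On $A_i^c$ we have $F_i\le\sum_{i'\ne i}\sqrt{2F_iF_{i'}}$. If $L\ge4C_1$, the members of pairs $i$ and $i'$ are at distance at least $L|i-i'|/2$. Cauchy–Schwarz and Proposition 3.1 then give
$$\int_{A_i^c}|\Delta_i|\le CC_1\varepsilon\Big(\int_{A_i^c}F_i\Big)^{1/2}\le CC_1\varepsilon\Big(\sum_{z\in\mathbb Z^2\setminus\{0\}}e^{-cL^2|z|^2}\Big)^{1/2}.$$
Choose $L$ so large that this is at most $c_1\varepsilon/80$.

Now draw the $j_i$ independently and uniformly. By (c), the data-dependent list $\mathcal L_i=\{j:\int\chi_i\Delta_{ij}\ge c_1\varepsilon/2\}$ has at most $J_0$ elements. Condition on the indices of the other pairs. Let $Q_j$ be the law of the sample when $j_i=j$. Let $Q_0$ be its law when pair $i$ and its copies have parameter $\theta_i$. These classes have total weight at most $2/m$, so $\mathrm{KL}(Q_j,Q_0)\le CC_1^2n\varepsilon^2/m$.

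Put $\pi=J^{-1}\sum_jQ_j(j\in\mathcal L_i)$, and note that $J^{-1}\sum_jQ_0(j\in\mathcal L_i)\le J_0/J$. The data processing inequality yields
$$\pi\log(J/J_0)+\pi\log\pi+(1-\pi)\log(1-\pi)\le CC_1^2n\varepsilon^2/m.$$
If $\pi\ge0.9$, the left side is at least $0.4\log(J/J_0)$, which contradicts (d) for small $c_2$. Thus $j_i\notin\mathcal L_i$ with probability at least $0.1$.

The first integral in (11) is nonnegative. By (b), it is at least $c_1\varepsilon/2$ when $j_i\notin\mathcal L_i$. Each bracket in (11) therefore has mean at least $c_1\varepsilon/20-c_1\varepsilon/40=c_1\varepsilon/40$. □

*Proof of Theorem 4.3.* **Step 1: known baseline.** Fix $\mu$. From any point $(\alpha,\beta)$ of $[\alpha_+/2,3\alpha_+/4]\times[\beta_+/2,\beta_+]$, follow the segment along which $\alpha$ increases by $\alpha_+/(4\sqrt T)$. By Propositions 3.1 and 3.2(ii), the densities at its endpoints are at $L^1$ distance at least $2(1-e^{-B})\ge c$.

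Cut the segment into $\lceil1/\varepsilon\rceil$ equal pieces. By the triangle inequality, one piece has endpoints $\theta^\pm$ such that
$$\int|f_{\theta^+}-f_{\theta^-}|\ge c_1\varepsilon,\qquad\rho(\theta^+,\theta^-)\le C_1\varepsilon,$$
where $c_1,C_1$ depend only on $\Theta$. Let $L$ be given by Lemma B.1.

Start such segments from $m$ points of a square grid of mesh $C(L+1)/\sqrt T$. We can take $m\asymp K\wedge T$ with $1\le m\le K/2$. Set
$$J=2,\qquad J_0=1,\qquad\theta_{i1}^\pm=\theta_i^\pm,\qquad\theta_{i2}^\pm=\theta_i^\mp,\qquad\theta_i=\theta_i^+.$$
Condition (a) follows from Proposition 3.2(ii), and (b) holds by construction. Condition (c) holds because $\Delta_{i2}=-\Delta_{i1}$. The choice $\varepsilon^2=1\wedge(c_2m\log2/n)$ proves the bound on $\mathcal E_{\rm known}$.

This implies the other two bounds when $T$ is at most a constant $T_0$. From now on, $T>T_0$ with $T_0$ large.

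**Step 2: directions around a Poisson law.** Let $\nu\in[(\mu_-+\mu_+)/2,\mu_+]$. Let $\beta_j=4^{-j}\beta_+$ for $1\le j\le J$, where $J\asymp\log T$ is the last index with $\beta_J\ge T^{-1/3}$. Put $\alpha_j=\varepsilon/\sqrt{T\beta_j}\le T^{-1/3}$ and
$$\theta_j^+=\big(\nu(1-\alpha_j),\alpha_j,\beta_j\big),\qquad\theta_j^-=\big(\nu(1-\alpha_j),\alpha_j,2\beta_j\big).$$
These two parameters have the same baseline, and they belong to $\Theta$ if $T_0$ is large.

Consider the curve $\alpha\mapsto\theta=(\nu(1-\alpha),\alpha,\beta)$, with $\beta\ge T^{-1/3}$. Along it,
$$\Psi_\theta=\frac1\nu+\frac{\alpha\,e_\beta}{\nu(1-\alpha)},\qquad\lambda_\theta=\nu+\alpha X_\beta,\qquad X_\beta(t)=-\nu+\int_{[0,t)}\beta e^{-\beta(t-s)}dN_s.$$
By (2), the parameters $\theta_j^\pm$ are within distance $C_1\varepsilon$ of the Poisson law of rate $\nu$. We denote the density of that law by $f_\nu$.

In Lemma A.2, the process $X_\beta$ has $a(1-H)+\mu V=-\nu e_\beta$. Hence $\mathbb E_\theta\int_0^TX_\beta^2\lesssim1/\beta+T\beta\lesssim T\beta$. Since $\lambda_\theta$ is affine in $\alpha$, Lemma A.4 gives $\int|\partial_\alpha^2f_\theta|\lesssim T\beta$ along the curve. By Taylor's formula,
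$$\int\big|f_{\theta_j^+}-f_{\theta_j^-}-\varepsilon\xi_jf_\nu\big|\le C\varepsilon^2,\tag{12}$$
where, with $M_t=N_t-\nu t$,
$$\xi_j=\frac{S_{\beta_j}-S_{2\beta_j}}{\sqrt{T\beta_j}},\qquad S_\beta=\frac1\nu\int_0^TX_\beta\,dM.$$

**Step 3: the scores are nearly orthogonal.** In this step, expectations refer to the Poisson law of rate $\nu$. We have $X_\beta(t)=\int_{[0,t)}\beta e^{-\beta(t-s)}dM_s-\nu e^{-\beta t}$. For $\beta,\tilde\beta\ge T^{-1/3}$, the isometry gives
$$0\le\mathbb E[S_\beta S_{\tilde\beta}]\le\frac{T\beta\tilde\beta+\nu}{\beta+\tilde\beta}\lesssim T(\beta\wedge\tilde\beta).$$
Thus $|\mathbb E[\xi_j\xi_l]|\lesssim2^{-|j-l|}$, and the Gram matrix of the $\xi_j$ has bounded operator norm. Consequently,
$$\sum_{j\le J}(\mathbb E[\chi\xi_j])^2\le C\qquad\text{whenever }|\chi|\le1.\tag{13}$$

The isometry also gives
$$\mathbb E\xi_j^2\ge\frac1T\int_0^T\!\!\int_0^{\beta_jt}(e^{-s}-2e^{-2s})^2\,ds\,dt\ge c.$$
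For fourth moments we use Kunita's inequality (Applebaum, 2009, Theorem 4.4.23). For predictable $X$, it states that
$$\mathbb E\Big(\int_0^TX\,dM\Big)^4\le C\,\mathbb E\Big[\Big(\nu\int_0^TX^2\Big)^2+\nu\int_0^TX^4\Big].$$
A first application gives $\mathbb EX_\beta(t)^4\lesssim\beta^2+e^{-4\beta t}$. A second gives $\mathbb ES_\beta^4\lesssim T^2\beta^2+T/\beta\lesssim(T\beta)^2$, since $T\beta^3\ge1$. Hence $\mathbb E\xi_j^4\le C$. By (3), $\mathbb E|\xi_j|\ge2c_1$ for some constant $c_1>0$.

Choose a constant $\varepsilon_1\le1$ such that the right side of (12) is at most $c_1\varepsilon/4$ for $\varepsilon\le\varepsilon_1$. Then (b) holds. Moreover, $\int\chi(f_{\theta_j^+}-f_{\theta_j^-})\ge c_1\varepsilon/2$ implies $\mathbb E[\chi\xi_j]\ge c_1/4$. By (13), condition (c) holds with a constant $J_0$. For $T_0$ large, we have $J\ge2J_0$ and $\log(J/J_0)\gtrsim\ell_T$.

**Step 4: conclusion.** First take $m=1$ and a single rate $\nu$. Every configuration then has a common baseline. Lemma B.1 with $\varepsilon^2=\varepsilon_1^2\wedge(c_2\log(J/J_0)/n)$ gives
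$$\mathcal E_{\rm common}\gtrsim1\wedge\sqrt{\ell_T/n}.$$
Together with $\mathcal E_{\rm common}\ge\mathcal E_{\rm known}$, this proves the second bound.

For class-specific baselines, take $m\asymp K\wedge\sqrt T$ rates $\nu_i$ spaced by $CL/\sqrt T$, with $1\le m\le K/2$. Let $\theta_i$ be a parameter of the Poisson law of rate $\nu_i$. Since $\rho(\theta_i,\theta_{i'})=\sqrt{T/2}\,|\nu_i^{-1}-\nu_{i'}^{-1}|$, condition (a) holds. Use the construction of Step 2 around each $\nu_i$. Lemma B.1 with $\varepsilon^2=\varepsilon_1^2\wedge(c_2m\log(J/J_0)/n)$ gives the third bound.

In each construction, the kernels are nonzero and the weights are fixed and at least $1/(2K)$. □
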